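# ROLLING WITH VISCOUS FRICTION OF A REAL HEAVY BALL: TRAPPING AT SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ball of positive radius rolls without slipping under gravity. Its centre stays on the graph of a smooth function $\Phi$, bounded from below on a separable Hilbert space $H$. A viscous friction acts on the centre, and no friction resists the spin about the normal. We determine the nondegenerate critical points of $\Phi$ to which the centre converges for a nonempty open set of initial states. In finite dimension, they are those whose Hessian $A$ satisfies $\det A>0$ and $\operatorname{tr}A^{-1}>0$. In infinite dimension, they are those of finite even Morse index. Hence some saddle points trap the ball as soon as $\dim H\ge3$. For every admissible matrix $A$, we construct a coercive polynomial for which trapping occurs when the ball is released at rest, without spin, from an open set of positions. When $\Phi$ is convex and has a minimizer, bounded trajectories converge weakly to a minimizer.

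## Introduction

Consider a function $\Phi$ on a real separable Hilbert space $H$, and its graph $\Sigma\subset H\times\mathbf R$. Cabot [6] studied a material point sliding on $\Sigma$ under gravity and viscous friction. Its motion obeys

$$(MPM)\qquad \ddot x+\gamma\dot x+\frac{g+\langle\nabla^2\Phi(x)\dot x,\dot x\rangle}{1+|\nabla\Phi(x)|^2}\nabla\Phi(x)=0,$$

of which the Heavy Ball with Friction system $(HBF)$, $\ddot x+\gamma\dot x+g\nabla\Phi(x)=0$, is an approximation. In his closing remarks, Cabot suggests that a ball of positive radius might produce new terms of interest in Optimization. This leads to the question of the present paper: *does a real ball stop at the same places as a particle?*

A rolling ball has one more state variable, its spin $S$, which is a skew-adjoint operator on $H$. Setting

$$p=\nabla\Phi(x),\qquad \dot p=\nabla^2\Phi(x)\dot x,\qquad \nu=(1+|p|^2)^{-1/2},$$

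we obtain the "Rolling Heavy Ball" system

$$(RHB)\qquad\begin{cases}\ddot x+\gamma\dot x+\nu^2\big(g+\langle\dot p,\dot x\rangle\big)p+\eta\,\nu\,S\dot p=0,\\[2pt] \dot S=\eta\,\dot x\wedge\dfrac{d}{dt}(\nu p)+\nu^2\,p\wedge S\dot p .\end{cases}$$

The parameter $\eta\in\,]0,1[$ measures the moment of inertia. For $\eta=0$, the first equation is $(MPM)$.

One expects friction to drive almost every motion to a local minimum. For $(HBF)$ and Morse functions, results of this kind are due to Attouch–Goudou–Redont [4] and Goudou–Munier [13]. Castera [7] and Maulen-Soto–Fadili–Ochs [15] proved that saddles are still avoided under the Hessian-driven damping of [3]. Without friction, a fast spin can keep a ball near a summit, as has been known since Routh [18]. But the Kelvin–Tait–Chetaev theorem says that positive definite damping destroys stabilization by gyroscopic forces (see [8] for a version in Hilbert spaces).

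We show that this expectation is right for the real ball when $\dim H\le2$, and wrong in every higher dimension. A nondegenerate critical point with Hessian $A$ attracts a nonempty open set of initial states if and only if

$$(\mathcal T)\qquad \text{the Morse index of $A$ is finite and even, and $\operatorname{tr}A^{-1}>0$ if $\dim H<\infty$.}$$

This condition does not involve $\gamma$, $g$ or $\eta$. The Kelvin–Tait–Chetaev theorem does not apply, because the linearized spin force is $\eta SA\dot x$ and $SA$ is in general not skew-adjoint.

The rolling equations themselves are known. We refer to [18, 5] for surfaces, and to Cox–Feres–Zhao [10] and Cox–Feres–Hu [9] for any finite dimension. The work closest to our linear analysis concerns gyroscopic stabilization under indefinite damping. Kliem–Pommer [14] and Damm–Homeyer [12] found two necessary trace inequalities, and the recent preprint [19] proves them sufficient. These results assume a positive definite mass matrix. In the variable $w=A(x-a)$, our linearized equation at a critical point $a$ reads

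$$A^{-1}\ddot w+(\gamma A^{-1}+\eta S)\dot w+gw=0,$$

so its mass is indefinite at every saddle. We borrow the trace identities of [14, 12] and the use of large rotations from Crauel–Damm–Ilchmann [11]. Orthogonal compression also appears in [19]. To our knowledge, both the criterion $(\mathcal T)$ and the trapping phenomenon are new.

Section 1 derives $(RHB)$. Section 2 gives global existence (Th. 2.1) and treats convex functions (Prop. 2.2). Section 3 proves the criterion (Th. 3.1). Section 4 shows that, in finite dimension, the ball can acquire the required spin by itself on its way down (Th. 4.1).

## 1. THE MECHANICAL PROBLEM

We denote by $\mathfrak{so}(H)$ the space of skew-adjoint Hilbert–Schmidt operators on $H$, with scalar product $\langle S,S'\rangle=\frac12\operatorname{tr}(S^*S')$ and norm $|\cdot|$. The operator norm is $\|\cdot\|$. We set $(u\wedge w)h=\langle w,h\rangle u-\langle u,h\rangle w$, so that

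$$\langle S,u\wedge w\rangle=\langle Sw,u\rangle,\qquad |u\wedge w|\le|u||w|,\qquad\|S\|\le|S|.$$

The ball has unit mass, radius $\rho$, and an isotropic moment of inertia $\kappa\rho^2$ with $\kappa>0$. As is customary, $\Sigma$ is the locus of its centre $r=(x,\Phi(x))$, and the floor is parallel to $\Sigma$ at distance $\rho$. The constraint is bilateral, as in [6]. Let $v=\dot r$, $e_0=(0,1)$ and $n=\nu(-p,1)$. Let $P$ be the orthogonal projection on the tangent space $n^\perp$, and write the angular velocity as $W/\rho$ with $W\in\mathfrak{so}(H\times\mathbf R)$. The ball is subject to:

- gravity and viscous friction, $F=-g_0e_0-\gamma_0v$, applied at the centre;
- the reaction $R$ of the floor, applied at the contact point $r-\rho n$.

The balance of momentum, the balance of angular momentum and the no-slip condition are

$$\dot v=F+R,\qquad\kappa\dot W=n\wedge R,\qquad v=Wn.\tag{1}$$

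In infinite dimension, we take (1) as the definition of the model.

The second equation gives $P\dot WP=0$ and $\kappa\dot Wn=-PR$. Differentiating the third one and eliminating $R$, we get $(1+\kappa)P\dot v=PF+\kappa PW\dot n$. Now set

$$g=\frac{g_0}{1+\kappa},\qquad\gamma=\frac{\gamma_0}{1+\kappa},\qquad\eta=\sqrt{\frac{\kappa}{1+\kappa}},\qquad \hat S=\eta PWP.$$

Then $W=v\wedge n+\hat S/\eta$, and

$$P\dot v=-gPe_0-\gamma v+\eta\hat S\dot n,\qquad P\dot{\hat S}P=\eta\,\dot n\wedge v.\tag{2}$$

To write (2) in $H$, let $Th=(h,\langle p,h\rangle)$ and define $S\in\mathfrak{so}(H)$ by $\hat S=TST^*$. Let $Q$ be $P$ followed by the projection on $H$. We have

$$QT=I,\qquad Qe_0=\nu^2p,\qquad\dot Th=\langle\dot p,h\rangle e_0,\qquad T^*\dot n=-\nu\dot p,\qquad Q\dot n=-\tfrac{d}{dt}(\nu p).$$

Consequently,

$$Q\dot v=\ddot x+\nu^2\langle\dot p,\dot x\rangle p,\qquad Q\dot{\hat S}Q^*=\dot S-\nu^2p\wedge S\dot p.$$

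Since $Q$ is an isomorphism from $n^\perp$ onto $H$, system (2) is equivalent to $(RHB)$.

## 2. GLOBAL EXISTENCE

From now on, $\gamma>0$, $g>0$ and $\eta\in\,]0,1[$ are fixed. We use the hypotheses of [6]:

$$(\mathcal H)\qquad\Phi\text{ is }\mathcal C^2\text{ and bounded from below, and }\nabla^2\Phi\text{ is Lipschitz continuous on bounded sets.}$$

The state is $z=(x,\dot x,S)\in X:=H\times H\times\mathfrak{so}(H)$. The energy is

$$E=\tfrac12|v|^2+\tfrac12|\hat S|^2+g\Phi(x)\ \ge\ \tfrac12|\dot x|^2+\tfrac12|S|^2+g\Phi(x).$$

**Theorem 2.1.** *Assume $(\mathcal H)$.*

(i) *Every initial state in $X$ gives a unique solution of $(RHB)$ on $[0,+\infty[$.*

(ii) *We have $\dot E=-\gamma|v|^2$. The maps $\dot x$ and $S$ are bounded, and $\dot x\in L^2(0,+\infty;H)$.*

(iii) *Suppose that $\nabla\Phi$ and $\nabla^2\Phi$ are bounded along the trajectory, which holds if $x$ is bounded. Then $p\in L^2$ and $\dot S\in L^1$. As $t\to+\infty$, $\dot x(t)$ and $p(t)$ tend to $0$, and $S(t)$ has a limit $S_\infty$.*

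*Proof of Theorem 2.1.*

*Proof of (i) and (ii).* The vector field is Lipschitz continuous on bounded subsets of $X$, so there is a unique maximal solution. By (2),

$$\dot E=-\gamma|v|^2+\eta\langle\hat S\dot n,v\rangle+\eta\langle\hat Sv,\dot n\rangle=-\gamma|v|^2.$$

As $\Phi$ is bounded from below, $\dot x$ and $S$ are bounded and $\dot x$ is square integrable. The state is then bounded on bounded time intervals, so the solution is global.

*Proof of (iii).* Here $|\dot p|\le C|\dot x|$ and $\nu$ is bounded away from $0$. The first equation of $(RHB)$ and Young's inequality give

$$\frac d{dt}\langle\dot x,p\rangle\le-c|p|^2+C|\dot x|^2$$

for some $c>0$. Since $\langle\dot x,p\rangle$ is bounded, $p\in L^2$. The second equation gives $|\dot S|\le C(|\dot x|^2+|p||\dot x|)$, which is integrable. Finally, $\dot x$ and $p$ are square integrable and have bounded derivatives, so they tend to $0$. $\square$

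For convex functions, the ball behaves like the particle of [6]. The proof below combines the method of Alvarez [2] with the device of [3], which absorbs the Hessian into a time derivative.

**Proposition 2.2.** *Assume $(\mathcal H)$, with $\Phi$ convex and $\operatorname{argmin}\Phi\neq\emptyset$. If $x$ is bounded, or if $\nabla^2\Phi$ is bounded on $H$, then $x(t)$ converges weakly to a minimizer of $\Phi$.*

*Proof of Proposition 2.2.* If $\|\nabla^2\Phi\|\le L$, then $|p|^2\le2L(\Phi(x)-\min\Phi)$ is bounded. So Theorem 2.1(iii) applies in both cases. The map $y=\gamma x+\dot x+\eta\nu Sp$ satisfies

$$\dot y=-g\nu^2p+f,\qquad f=-\nu^2\langle\dot p,\dot x\rangle p+\eta(\dot\nu S+\nu\dot S)p.$$

Since $|\dot\nu|\le|p||\dot p|$, we have $f\in L^1$. Take $a\in\operatorname{argmin}\Phi$ and $h=\frac12|y-\gamma a|^2$. From $\langle p,x-a\rangle\ge0$ and $\langle Sp,p\rangle=0$ we get

$$\dot h\le g|p||\dot x|+|f|(1+h).$$

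By Gronwall's lemma $h$ is bounded. Thus $\dot h_+\in L^1$ and $h$ converges. As $y-\gamma x\to0$, the distance $|x(t)-a|$ converges.

Moreover $\Phi(x)-\min\Phi\le\langle p,x-a\rangle\to0$, so every weak cluster point of $x$ is a minimizer. By Opial's lemma [16], these two properties imply weak convergence to a minimizer. $\square$

## 3. ASYMPTOTIC BEHAVIOUR NEAR A CRITICAL POINT

### 3.1. The trapping criterion

Let $a$ be a nondegenerate critical point: $\nabla\Phi(a)=0$ and $A=\nabla^2\Phi(a)$ has a bounded inverse. Its Morse index $\operatorname{ind}A$ is the dimension of the negative spectral subspace of $A$. Its basin $\mathcal B(a)$ is the set of initial states in $X$ for which $x(t)\to a$ strongly.

**Theorem 3.1.** *Assume $(\mathcal H)$, and let $a$ be a nondegenerate critical point.*

(a) *If $A$ satisfies $(\mathcal T)$, there is a spin $S_*$ of finite rank such that $x(t)\to a$ exponentially for every initial state in a neighbourhood of $(a,0,S_*)$.*

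(b) *Otherwise $\mathcal B(a)$ is meagre in $X$, and it has Lebesgue measure zero if $\dim H<\infty$.*

**Corollary 3.2.** *Let $H=\mathbf R^d$. Assume $(\mathcal H)$, with $\Phi$ coercive and all its critical points nondegenerate. Then $x(t)$ always converges to a critical point. The critical points whose basin has positive measure are exactly those where*

$$\det\nabla^2\Phi>0\qquad\text{and}\qquad\operatorname{tr}(\nabla^2\Phi)^{-1}>0,$$

*and their basins cover almost all of $X$. For $d\le2$, they are the local minima.*

*Proof of Corollary 3.2.* The energy bounds $x$. Its limit set is connected and, by Theorem 2.1, contained in the discrete set of critical points. It is therefore a single point. There are countably many critical points, so Theorem 3.1 gives the rest. $\square$

**Example.** Take $\gamma=g=1$, $A=\operatorname{diag}(-4,-4,1)$ and $\eta S_*=2(e_1\wedge e_2+e_2\wedge e_3)$. The characteristic polynomial of the linearized equation (3) below is

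$$s^6+3s^5+44s^4+35s^3+129s^2+8s+16.$$

The first column of its Routh array is approximately $(1,\,3,\,32.3,\,23.3,\,117.3,\,3.3,\,16)$. All roots thus have negative real part, although the surface falls away in two directions out of three.

**Remark.** The radius reappears when $(\mathcal T)$ is expressed on the floor. Let the floor be the graph of $f$ over $\mathbf R^d$, with $A_f=\nabla^2f(a)$ invertible and $\rho A_f<I$, so that the ball fits locally. If the contact point lies above $y$, then $x=y-\rho\nu\nabla f(y)$ and $\nabla\Phi(x)=\nabla f(y)$. Hence $A^{-1}=A_f^{-1}-\rho I$ and $\operatorname{ind}A=\operatorname{ind}A_f$. Condition $(\mathcal T)$ then says that *the index is even and the mean of the signed principal radii of curvature of the floor exceeds the radius of the ball.*

### 3.2. Reduction to a spectral problem

Every state $z_*=(a,0,S_*)$ is an equilibrium. The linearization at $z_*$ leaves the spin constant, and the displacement $\xi$ obeys

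$$\ddot\xi+\gamma\dot\xi+\eta S_*A\dot\xi+gA\xi=0.\tag{3}$$

Let $L_{S_*}$ be the corresponding operator on $H\times H$. For any spin $S$, the spectrum $\sigma(L_S)$ is the set of $s\in\mathbf C$ at which

$$M_S(s)=(s^2+\gamma s)I+(gI+\eta sS)A$$

is not invertible. We call $S$ *stable* if $\sigma(L_S)\subset\{\operatorname{Re}s<0\}$. We call it *unstable* if $\sigma(L_S)$ meets $\{\operatorname{Re}s>0\}$ and misses some strip $\{0<\operatorname{Re}s<4\theta\}$ with $\theta>0$.

The vector field of $(RHB)$ is a smooth function of $(p,\dot p,\dot x,S)$. The maps $\nabla\Phi(x)-A(x-a)$ and $(\nabla^2\Phi(x)-A)\dot x$ are $O(r)$-Lipschitz on the ball $\bar B(z_*,r)$. Thus $(RHB)$ takes the form

$$\dot z=\mathcal L(z-z_*)+N(z),\qquad\mathcal L=L_{S_*}\oplus0,\tag{4}$$

where $N(a,0,S)=0$ for every $S$, and $N$ is $Cr$-Lipschitz on $\bar B(z_*,r)$ for $r\le1$.

**Lemma 3.3.** *Let $S_*$ be stable, and set $y=(x-a,\dot x)$. There are $r_0,K,\theta>0$ such that, if $|z(0)-z_*|<r_0$, then for all $t\geq0$*

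$$|y(t)|\le Ke^{-\theta t}|y(0)|,\qquad|S(t)-S(0)|\le|y(0)|.$$

*The constants depend on $\Phi$ only through $A$ and a Lipschitz bound for $\nabla^2\Phi$ on $\bar B(a,1)$. No lower bound on $\Phi$ is needed.*

*Proof of Lemma 3.3.* Choose $K,\theta$ with $\|e^{tL_{S_*}}\|\le Ke^{-2\theta t}$, then $r\le1$ with $KCr\le\theta$. While $z\in\bar B(z_*,r)$, we have $|N(z)|\le Cr|y|$. Variation of constants and Gronwall's lemma give the first estimate. Integrating $|\dot S|\le Cr|y|$ gives the second. Together they yield $|z(t)-z_*|\le(K+2)|z(0)-z_*|$, so $r_0=r/(K+2)$ is suitable. $\square$

The next lemma is the usual centre-stable manifold argument. We include it because the equilibria are not isolated and the vector field is only Lipschitz.

**Lemma 3.4.** *The initial states whose trajectory converges to some $(a,0,S_*)$ with $S_*$ unstable form a meagre set. This set has measure zero if $\dim H<\infty$.*

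*Proof of Lemma 3.4.* Fix an unstable $S_*$. Let $P_+\ne0$ be the spectral projection of $\mathcal L$ for $\{\operatorname{Re}s>0\}$, and let $P_0=I-P_+$. For some $K$ and all $t\ge0$,

$$\|e^{t\mathcal L}P_0\|\le Ke^{\theta t},\qquad\|e^{-t\mathcal L}P_+\|\le Ke^{-3\theta t}.$$

Take $r\le1$ with $2KCr<\theta$. Let $\mathcal W$ be the closed set of states whose forward trajectory stays in $\bar B(z_*,r)$. The difference $\zeta$ of two such trajectories is bounded and solves $\dot\zeta=\mathcal L\zeta+h$ with $|h|\le Cr|\zeta|$. Therefore

$$\zeta(t)=e^{t\mathcal L}P_0\zeta(0)+\int_0^te^{(t-\tau)\mathcal L}P_0h(\tau)\,d\tau-\int_t^{\infty}e^{(t-\tau)\mathcal L}P_+h(\tau)\,d\tau.$$

The number $m=\sup_{t\ge0}e^{-2\theta t}|\zeta(t)|$ thus satisfies $m\le K|P_0\zeta(0)|+2KCr\,m/\theta$. So $P_0\zeta(0)=0$ forces $\zeta=0$. Every line parallel to a fixed nonzero vector of $\operatorname{Ran}P_+$ therefore meets $\mathcal W$ at most once. Hence $\mathcal W$ has empty interior, and in finite dimension it is null by Fubini's theorem.

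By separability, countably many of the open balls $B(z_*,r)$ cover all the equilibria under consideration. Let $\mathcal W_i$ be the associated sets, and let $\varphi_t$ be the flow. The set in the statement is contained in $\bigcup_{i,j\in\mathbf N}\varphi_j^{-1}(\mathcal W_i)$. Each $\varphi_j$ is a homeomorphism onto an open set, with a locally Lipschitz inverse. Each term of the union is thus nowhere dense, and null in finite dimension. $\square$

**Proposition 3.5.** *If $A$ satisfies $(\mathcal T)$, there is a stable spin of finite rank. Otherwise every spin is unstable.*

*Proof of Theorem 3.1.* Assertion (a) follows from Proposition 3.5 and Lemma 3.3. If $x(t)\to a$, then $z(t)\to(a,0,S_\infty)$ by Theorem 2.1(iii). Assertion (b) thus follows from Proposition 3.5 and Lemma 3.4. $\square$

### 3.3. Proof of Proposition 3.5 in finite dimension

Let $d=\dim H$, $B=A^{-1}$ and $\Omega=\eta S$. Condition $(\mathcal T)$ reads $\det B>0$, $\operatorname{tr}B>0$. The spectrum of $L_S$ consists of the roots $s_1,\dots,s_{2d}$ of

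$$\chi_{B,\Omega}(s)=\det\big((s^2+\gamma s)B+s\Omega+gI\big).$$

Since $\operatorname{tr}\Omega=\operatorname{tr}(B^{-1}\Omega)=0$, the two highest terms of $\chi_{B,\Omega}$ are $(\det B)(s^{2d}+d\gamma s^{2d-1})$, and the two lowest are $g^d+g^{d-1}\gamma(\operatorname{tr}B)s$. Hence, whatever the spin,

$$\sum_js_j=-d\gamma,\qquad\sum_j\frac1{s_j}=-\frac\gamma g\operatorname{tr}B.\tag{5}$$

*Necessity.* Suppose that some spin is not unstable, so that no root has positive real part. Then $\chi_{B,\Omega}$ stays positive on $[0,+\infty[$, and $\det B>0$. By the first identity in (5), some root has negative real part. The second one then gives $\operatorname{tr}B>0$.

*Sufficiency.* We remove two dimensions at a time. The compression of $B$ to a subspace $V$ is the symmetric operator on $V$ defined by the restriction of the quadratic form of $B$.

**Claim 3.6.** *Let $B$ be symmetric and not positive definite, with $\det B>0$ and $\operatorname{tr}B>0$. Then $d\ge3$, and the compression $B_1$ of $B$ to some subspace $V$ of codimension $2$ satisfies*

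$$\det B_1>0,\qquad0<\operatorname{tr}B_1<\operatorname{tr}B.$$

*Proof of Claim 3.6.* Let $b_1\le\dots\le b_d$ be the eigenvalues, $(e_i)$ an orthonormal eigenbasis, and $\tau=\operatorname{tr}B$. The assumptions give $b_1\le b_2<0<b_d$, so $d\ge3$. On the unit circle of $\operatorname{span}(e_i,e_j)$, the form $\langle Bf,f\rangle$ takes every value between $b_i$ and $b_j$.

Suppose first that $b_{d-1}<0$. The number $\beta=\tau/2-(b_3+\dots+b_{d-1})$ satisfies $0<\beta<b_1+b_2+b_d<b_d$. Choose a unit vector $f\in\operatorname{span}(e_1,e_d)$ with $\langle Bf,f\rangle=\beta$, and let $V=\operatorname{span}(f,e_3,\dots,e_{d-1})$. Then $B_1$ is diagonal in this basis, with trace $\tau/2$ and determinant $\beta\det B/(b_1b_2b_d)>0$.

Suppose now that $b_{d-1}>0$, so that $d\ge4$. Choose $\tau_1\in\,]0,\tau[$ close to $\tau$, so that $m=\tau_1-(b_3+\dots+b_{d-2})$ is nonzero and lies in $]b_1+b_2,\,b_{d-1}+b_d[$. Set

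$$(\beta,\beta')=\frac{m\,(b_d,b_{d-1})}{b_d+b_{d-1}}\ \text{ if }m>0,\qquad(\beta,\beta')=\frac{m\,(b_1,b_2)}{b_1+b_2}\ \text{ if }m<0.$$

Choose unit vectors $f\in\operatorname{span}(e_1,e_d)$ and $f'\in\operatorname{span}(e_2,e_{d-1})$ at which the form equals $\beta$ and $\beta'$. Let $V=\operatorname{span}(f,f',e_3,\dots,e_{d-2})$. Again $B_1$ is diagonal. Its trace is $\tau_1$, and its determinant is $\beta\beta'\det B/(b_1b_2b_{d-1}b_d)>0$. $\square$

We now prove by induction on $d$ that, under $(\mathcal T)$, some $\Omega$ places all the roots in $\{\operatorname{Re}s<0\}$. If $B$ is positive definite, $\Omega=0$ does so. This covers $d\le2$.

Otherwise, take $V$ and $B_1$ from Claim 3.6, and let $\Omega_1\in\mathfrak{so}(V)$ be given by the induction hypothesis for $B_1$. Let $J$ be a rotation by a right angle in the plane $V^\perp$. Set $\Omega=\Omega_1\oplus\omega J$ and $\chi_\omega=\chi_{B,\Omega}$. As $\omega\to+\infty$, locally uniformly in $s$,

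$$\begin{aligned}\omega^{-2}\chi_\omega(s)&\longrightarrow s^2\chi_{B_1,\Omega_1}(s),\\ \chi_\omega(s/\omega)&\longrightarrow g^{d-2}(g^2+s^2),\\ \omega^{-2d}\chi_\omega(\omega s)&\longrightarrow\det\big(s^2B+s(0\oplus J)\big)=s^{2d-2}(s^2\det B+\det B_1).\end{aligned}$$

The first limit is obtained by dividing the two rows indexed by $V^\perp$ by $\omega$. For the last equality, note that $t\mapsto\det(B+t(0\oplus J))$ is quadratic with leading coefficient $\det B_1$, and is even by transposition.

By Rouché's theorem, for large $\omega$ the roots of $\chi_\omega$ include three disjoint groups:

- $2d-4$ roots which tend to those of $\chi_{B_1,\Omega_1}$, and so have negative real part;
- a slow pair $\mu,\bar\mu$, with $\omega\mu\to ig$;
- a fast pair $\lambda,\bar\lambda$, with $\lambda/\omega\to i\sqrt{\det B_1/\det B}$.

These are all the $2d$ roots. The fast pair is nonreal because $\det B_1$ and $\det B$ have the same sign. Subtracting the identities (5) for $B_1$ from those for $B$, we find

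$$2\operatorname{Re}\lambda\to-2\gamma<0,\qquad2\operatorname{Re}\frac1\mu\to-\frac\gamma g(\operatorname{tr}B-\operatorname{tr}B_1)<0.$$

Thus all the roots have negative real part for large $\omega$. $\square$

### 3.4. Proof of Proposition 3.5 in infinite dimension

*Sufficiency.* Let $\operatorname{ind}A$ be finite and even. Split $H=H_-\oplus H_+$ and $A=A_-\oplus A_+$ according to the sign of the spectrum, with $\sigma(A_+)\subset[\alpha,\beta]\subset\,]0,+\infty[$. Since $\dim H_+=\infty$, the essential spectrum of $A_+$ contains a point $\lambda$. For every $\varepsilon>0$, the spectral subspace $H_\varepsilon$ of $A_+$ for $]\lambda-\varepsilon,\lambda+\varepsilon[$ has infinite dimension.

Choose an integer $m\geq1$ with $\operatorname{tr}A_-^{-1}+m/\lambda>0$. By Section 3.3, the matrix $A_-\oplus\lambda I_m$ has a stable spin $S_0$. Identify $\mathbf R^m$ isometrically with a subspace of $H_\varepsilon$, and extend $S_0$ by zero to a spin $S_\varepsilon$ on $H$. Let $A_\varepsilon$ be equal to $\lambda I$ on $H_\varepsilon$ and to $A$ on $H_\varepsilon^\perp$.

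The pencil $\tilde M(s)=(s^2+\gamma s)I+(gI+\eta sS_\varepsilon)A_\varepsilon$ is an orthogonal sum of two blocks. The first is a fixed stable matrix pencil. The second has the form $(s^2+\gamma s)I+gA'$ with $\alpha I\le A'\le\beta I$. Hence

$$\|\tilde M(s)^{-1}\|\le\frac C{1+|s|}\qquad\text{for }\operatorname{Re}s\ge0,$$

with $C$ independent of $\varepsilon$. On the other hand, $\|M_{S_\varepsilon}(s)-\tilde M(s)\|\le\varepsilon(g+\eta|s|\|S_0\|)$. For small $\varepsilon$, the operator $M_{S_\varepsilon}(s)$ is therefore invertible whenever $\operatorname{Re}s\ge0$, and $S_\varepsilon$ is stable.

*Necessity.* Let $S$ be any spin. We first find the strip. The set $\Lambda=\sigma(L_0)=\{s:s^2+\gamma s\in-g\,\sigma(A)\}$ is a compact subset of $\mathbf R\cup(-\gamma/2+i\mathbf R)$. It misses $i\mathbf R$ and its complement is connected. Outside $\Lambda$,

$$M_S(s)=M_0(s)\big(I+\eta sM_0(s)^{-1}SA\big).$$

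We use the analytic Fredholm theorem [17, Th. VI.14]: an analytic family "identity plus compact" on a domain, if invertible at one point, is invertible outside a set without accumulation points in that domain. Our family is invertible for large $|s|$. So $\sigma(L_S)$ has only finitely many points near $i\mathbf R$, and the strip exists.

If $\operatorname{ind}A=\infty$, the essential spectrum of $A$ contains some $\lambda<0$. Take $s>0$ with $s^2+\gamma s=-g\lambda$. Then $M_S(s)$ is a compact perturbation of $g(A-\lambda I)$, so it is not Fredholm, and $s\in\sigma(L_S)$.

If $\operatorname{ind}A$ is finite and odd, set $|A|=(A^2)^{1/2}$ and write, for real $s\ge0$,

$$\big((s^2+\gamma s)I+g|A|\big)^{-1}M_S(s)=I+\mathcal K(s).$$

The real operators $\mathcal K(s)$ are compact, depend continuously on $s$, and tend to $0$ as $s\to+\infty$. The Leray–Schauder degree of $I+\mathcal K(s)$ on the unit ball is thus $1$ for large $s$. At $s=0$ the operator is $(-I_{H_-})\oplus I_{H_+}$, whose degree is $(-1)^{\operatorname{ind}A}=-1$. By homotopy invariance, $M_S(s)$ has a nontrivial kernel for some $s>0$.

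In both cases $S$ is unstable. $\square$

### 3.5. An energy threshold

Friction does not affect which saddles are traps, but it imposes a minimal energy for trapping.

**Proposition 3.7.** *Let $H=\mathbf R^d$ and assume $(\mathcal H)$. Let $a$ be a nondegenerate critical point which is not a local minimum. Then almost every state in $\mathcal B(a)$ satisfies*

$$E\ge g\Phi(a)+\frac{\gamma^2}{2\eta^2\|A\|^2}.$$

*Proof of Proposition 3.7.* Suppose that the inequality fails. Since $\frac12|S_\infty|^2+g\Phi(a)\le E(0)$, we have $\eta\|S_\infty A\|<\gamma$. For $\tau\in[0,1]$, real $\omega\ne0$ and a complex unit vector $\xi$,

$$\operatorname{Im}\big(\xi^*M_{\tau S_\infty}(i\omega)\xi\big)=\omega\big(\gamma+\eta\tau\operatorname{Re}(\xi^*S_\infty A\xi)\big)\ne0.$$

Also $M_{\tau S_\infty}(0)=gA$ is invertible. No eigenvalue of $L_{\tau S_\infty}$ thus crosses $i\mathbf R$ as $\tau$ varies. Since $L_0$ has a positive eigenvalue, $S_\infty$ is unstable, and Lemma 3.4 applies. $\square$

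## 4. THE BALL RELEASED FROM REST

Theorem 3.1 provides the ball with a suitable initial spin. In Optimization one would rather start with $\dot x(0)=0$ and $S(0)=0$. This precaution does not prevent trapping.

**Theorem 4.1.** *Let $\gamma,g>0$ and $\eta\in\,]0,1[$. Let $A$ be a symmetric $d\times d$ matrix with $\det A>0$ and $\operatorname{tr}A^{-1}>0$. There exist a coercive polynomial $\Phi$ on $\mathbf R^d$, with $\nabla\Phi(0)=0$ and $\nabla^2\Phi(0)=A$, and a point $x_0$, such that $x(t)\to0$ exponentially for every initial state close enough to $(x_0,0,0)$.*

*Proof of Theorem 4.1.* We prescribe the slope met by the ball, and build the surface afterwards. A long winding descent creates the spin, and a short ramp then leads the ball to the critical point.

Fix a stable spin $S_*$. Set $\ell(x)=\langle x,e_1\rangle$ and $\Phi_A(x)=\frac12\langle Ax,x\rangle$, where $(e_i)$ is the canonical basis.

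**Claim 4.2.** *Let $x,p$ be smooth maps from an open interval $I$ to $\mathbf R^d$, with $\ell(\dot x)<0$. There is a smooth function $\Psi$ on the slab $\{y:\ell(y)\in\ell(x(I))\}$ such that $\nabla\Psi(x(t))=p(t)$. If $p$ is constant on a subinterval, then $\nabla\Psi$ equals this constant on the corresponding slab.*

*Proof of Claim 4.2.* Define $\tau=\tau(y)$ by $\ell(x(\tau))=\ell(y)$, and let $\phi$ be a primitive of $\langle p,\dot x\rangle$. The function $\Psi(y)=\phi(\tau)+\langle p(\tau),y-x(\tau)\rangle$ satisfies

$$\nabla\Psi(y)=p(\tau)+\langle\dot p(\tau),y-x(\tau)\rangle\nabla\tau(y).\qquad\square$$

*Step 1: the ramp, for infinitesimal slopes.* Consider the linear relation

$$\ddot\xi+\gamma\dot\xi+gq+\eta S_*\dot q=0\tag{6}$$

between a position $\xi$ and a slope $q$. Every smooth map $\zeta$ provides a solution, namely

$$\xi=g\zeta+\eta S_*\dot\zeta,\qquad q=-\ddot\zeta-\gamma\dot\zeta.\tag{7}$$

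Let $\zeta_+$ solve $\ddot\zeta+\gamma\dot\zeta+A(g\zeta+\eta S_*\dot\zeta)=0$ with $\zeta(0)=e_1$ and $\dot\zeta(0)=0$. The associated pair satisfies $q_+=A\xi_+$. So $\xi_+$ solves (3) and tends to $0$, while $\ell(\xi_+(0))=g$. Pick a regular value $c\in\,]0,g[$ of $\ell\circ\xi_+$, and translate time so that this value is taken for the last time at $t=0$. Then

$$\ell(\xi_+(0))=c,\qquad\ell(\dot\xi_+(0))<0,\qquad\ell(\xi_+(t))<c\ \text{ for }t>0.$$

Let $\zeta_0$ be a smooth map equal to $-te_1/\gamma$ for $t\le-2$ and to $\zeta_+$ for $t\ge-1$. Let $\xi_0$ be given by (7). The set $\{t\le0:\ell(\dot\xi_0(t))\ge0\}$ is a compact subset of $]-2,0[$. Choose a smooth $\vartheta\ge0$, compactly supported in $]-2,0[$, with $g\vartheta>\ell(\dot\xi_0)$ on that set. Define

$$\zeta(t)=\zeta_0(t)+\Big(\int_t^\infty\vartheta\Big)e_1,$$

and let $(\xi,q)$ be given by (7). Since $\langle S_*e_1,e_1\rangle=0$, we have

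$$\ell(\dot\xi)=\ell(\dot\xi_0)-g\vartheta<0\quad\text{on }]-\infty,0].$$

Moreover $q=e_1$ and $\dot\xi=-ge_1/\gamma$ for $t\le-2$, while $(\xi,q)=(\xi_+,A\xi_+)$ on a neighbourhood of $[0,+\infty[$.

Set $c_1=\ell(\xi(-2))>c$ and $\Psi_0=(\psi\circ\ell)\,\Phi_A$. Here $\psi$ is a smooth cut-off, equal to $1$ near $]-\infty,c]$ and to $0$ on $[c_1,+\infty[$. Apply Claim 4.2 to $\xi$ and $q-\nabla\Psi_0(\xi)$ on $]-\infty,0[$. After adding a constant, the resulting function on $\{\ell>c\}$ vanishes on a slab adjacent to $\{\ell=c\}$. Extend it by zero and add $\Psi_0$. We obtain $\Psi\in\mathcal C^\infty(\mathbf R^d)$ with

$$\Psi=\Phi_A\ \text{ on }\{\ell\le c\},\qquad\nabla\Psi=e_1\ \text{ on }\{\ell\ge c_1\},\qquad\nabla\Psi(\xi(t))=q(t)\ \text{ for all }t.$$

*Step 2: the ramp, for the true system.* For $\delta>0$, set

$$\Psi_\delta(x)=\delta^2\Psi(x/\delta),\qquad u_\delta=-\frac g\gamma\,\frac{\delta e_1}{1+\delta^2},\qquad z_\delta=(\delta\xi(-3),u_\delta,S_*),\qquad c_2=\ell(\xi(-3))+1.$$

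**Claim 4.3.** *For every small $\delta$, the state $z_\delta$ has a neighbourhood $\mathcal U$ with the following property. Each trajectory of $(RHB)$ for $\Psi_\delta$ issued from $\mathcal U$ remains in $\{\ell(x)<\delta c_2\}$ and converges to some $(0,0,S_\infty)$ with $S_\infty$ stable.*

*Proof of Claim 4.3.* Let $r_0,K$ be given by Lemma 3.3 for $\Phi_A$ and $S_*$. Decrease $r_0$ so that all spins within $2r_0$ of $S_*$ are stable. Fix $t_1>0$ with $K|(\xi,\dot\xi)(t_1)|<c$.

In the variables $(x/\delta,\dot x/\delta,S)$, the system $(RHB)$ for $\Psi_\delta$ depends smoothly on $\delta$ up to $\delta=0$. There it reduces to $\dot S=0$ and, for $S=S_*$, to (6) with $q=\nabla\Psi(\xi)$. Start from $z_\delta$ at time $-3$. By continuous dependence, for small $\delta$ the solution satisfies

$$\ell(x)<\delta c_2\ \text{ on }[-3,t_1],\qquad K|(x,\dot x)(t_1)|<\delta c,\qquad|z(t_1)-(0,0,S_*)|<r_0.$$

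These inequalities persist for initial states near $z_\delta$. By Lemma 3.3, the trajectory for $\Phi_A$ issued from $z(t_1)$ stays in $\{|x|<\delta c\}$, where $\Psi_\delta=\Phi_A$. Along it $(x,\dot x)$ and $\dot S$ decay exponentially, and $|S_\infty-S_*|<2r_0$. $\square$

*Step 3: creation of the spin.* When the slope $p(t)$ is prescribed, $(RHB)$ is an affine system for $u=\dot x$ and $S$:

$$\begin{aligned}\dot u&=-\gamma\big(u-U(p)\big)-\nu^2\langle\dot p,u\rangle p-\eta\nu S\dot p,\\ \dot S&=\eta\,u\wedge\tfrac d{dt}(\nu p)+\nu^2p\wedge S\dot p,\end{aligned}\tag{8}$$

where $U(p)=-g\nu^2p/\gamma$. If $p$ varies slowly, $u$ should stay near $U(p)$. Replacing $u$ by $U(p)$ in the second equation gives

$$\dot S=\nu^2p\wedge(S\dot p-k\nu\dot p),\qquad k=\eta g/\gamma>0.\tag{9}$$

This is the control system generated by the fields $Y_i(p,S)=\big(e_i,\ \nu^2p\wedge(Se_i-k\nu e_i)\big)$. At $p=0$,

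$$Y_i=(e_i,0),\qquad[Y_i,Y_j]=\big(0,\ SZ-ZS-2kZ\big)\quad\text{with }Z=e_i\wedge e_j.$$

The map $Z\mapsto SZ-ZS-2kZ$ is invertible on $\mathfrak{so}(\mathbf R^d)$, because $\langle SZ-ZS,Z\rangle=0$. By compactness, there is $\delta_0>0$ such that the $Y_i$ and their brackets span the tangent space at every point of the convex open set

$$\mathcal O=\{(p,S):|p|<\delta_0,\ \ell(p)>0,\ |S|<|S_*|+1\}.$$

Under this spanning condition, the Chow–Rashevskii theorem [1, Chap. 5] states that any two points of $\mathcal O$ are joined within $\mathcal O$ by finitely many arcs of integral curves of the $\pm Y_i$.

Fix $\delta<\delta_0$ for which Claim 4.3 holds. Join $(\delta e_1,0)$ to $(\delta e_1,S_*)$ in this way, and reparametrize the path so that it pauses at each corner. This gives a smooth solution $(\bar p,\bar S):[0,3]\to\mathcal O$ of (9), equal to $(\delta e_1,0)$ on $[0,1]$ and to $(\delta e_1,S_*)$ on $[2,3]$.

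For $\varepsilon>0$, let $(u,S)$ solve (8) on $[0,3/\varepsilon]$ with $p(t)=\bar p(\varepsilon t)$, $u(0)=0$ and $S(0)=0$. On $[0,1/\varepsilon]$ we have exactly $S=0$ and $u=(1-e^{-\gamma t})u_\delta$. The errors $\alpha=|u-U(p)|$ and $\beta=|S-\bar S(\varepsilon t)|$ are thus $O(\varepsilon)$ at $t=1/\varepsilon$. By (8) and (9), almost everywhere,

$$\dot\alpha\le-\gamma\alpha+C\varepsilon(1+\alpha+\beta),\qquad\dot\beta\le C\varepsilon(\alpha+\beta),$$

with $C$ independent of $\varepsilon$. If $C\varepsilon\le\gamma/2$, the function $m=\beta+2C\varepsilon\alpha/\gamma$ satisfies

$$\dot m\le2C\varepsilon m+2C^2\varepsilon^2/\gamma.$$

Hence $\beta=O(\varepsilon)$ uniformly on $[1/\varepsilon,3/\varepsilon]$. The first inequality then gives $\alpha=O(\varepsilon)$ there.

Set $x(t)=\delta\xi(-3)-\int_t^{3/\varepsilon}u$. Since $\max_{[0,3]}\ell(U(\bar p))<0$, we can fix $\varepsilon$ so small that

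$$\ell(\dot x)<0\ \text{ on }]0,3/\varepsilon],\qquad\ell(x(2/\varepsilon))>\delta c_2,\qquad(x,\dot x,S)(3/\varepsilon)\in\mathcal U.$$

Apply Claim 4.2 to $(x,p)$ on $]0,3/\varepsilon[$, and put $x_0=x(0)$. The resulting function is defined on $\{\delta\ell(\xi(-3))<\ell<\ell(x_0)\}$. Its gradient is $\delta e_1$ near the upper face, and also on the part of this slab where $\ell\le\delta c_2$. After adding a constant, it coincides with $\Psi_\delta$ on that part. Extend it by $\Psi_\delta$ below the slab and affinely above.

We obtain $\tilde\Phi\in\mathcal C^\infty(\mathbf R^d)$, equal to $\Psi_\delta$ on $\{\ell\le\delta c_2\}$, with $\nabla\tilde\Phi(x(t))=p(t)$. Differentiating this identity gives $\nabla^2\tilde\Phi(x)\dot x=\dot p$. So $(x,\dot x,S)$ is the solution of $(RHB)$ for $\tilde\Phi$ issued from $(x_0,0,0)$. By Claim 4.3, its continuation converges to a state $z_\infty=(0,0,S_\infty)$ with $S_\infty$ stable.

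*Step 4: passage to a polynomial.* Let $D$ be a closed ball whose interior contains the path of $x$ and $\bar B(0,1)$. Take polynomials $\Phi_j\to\tilde\Phi$ in $\mathcal C^3(D)$. Subtracting the second order Taylor polynomial of $\Phi_j-\tilde\Phi$ at $0$, we may assume $\nabla\Phi_j(0)=0$ and $\nabla^2\Phi_j(0)=A$. Adding $\varepsilon_j|x|^{2N_j}$, with $2N_j>\max(2,\deg\Phi_j)$ and $\varepsilon_j>0$ small enough, we may also assume that $\Phi_j$ is coercive.

Lemma 3.3 applies at $z_\infty$ to all the $\Phi_j$, with a common radius $r_1$. Choose a time at which the trajectory for $\tilde\Phi$ lies within $r_1/2$ of $z_\infty$. By continuous dependence, for large $j$ and all initial states near $(x_0,0,0)$, the trajectory for $\Phi_j$ lies within $r_1$ of $z_\infty$ at that time. Lemma 3.3 gives the conclusion with $\Phi=\Phi_j$. $\square$

**Further remarks – Other possible developments.** The normal reaction of the floor is $\nu(g_0+\langle\dot p,\dot x\rangle)$, which is positive near every equilibrium. The traps of Theorem 3.1 therefore also hold a ball that is free to leave the floor.

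The absence of pivoting friction is essential. Suppose that a term $-\mu S$, with $\mu>0$, is added to the spin equation. Then $\dot E=-\gamma|v|^2-\mu|\hat S|^2$, so $S\to0$ along bounded trajectories. The proof of Lemma 3.4, applied to $L_0\oplus(-\mu I)$, shows that every nondegenerate saddle then has a meagre basin. It would be interesting to estimate how long the ball lingers at a saddle satisfying $(\mathcal T)$ when $\mu$ is small.

We have not treated degenerate critical points. We also do not know whether Proposition 2.2 holds with neither boundedness assumption, as it does for the particle.
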